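# Lazy orchestration of expert policies: which adversarial guarantees survive asynchronous updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy orchestration combines expert policies by running one adversarial learner per state on advantage functions. Its analysis assumes that all states are updated at the same rate. We study the lazy scheme, which updates one state per round in an arbitrary order, and seek last-iterate guarantees that do not depend on the number of states.

With exact advantages, we characterize the deterministic learners that enjoy such a guarantee in all finite discounted Markov decision processes, assuming that a learner sees only its own past and is not tuned to the discount factor. Monotonicity of weights must eventually hold exactly. Hence no regret bound that tolerates an additive constant implies the guarantee.

With bounded, nearly unbiased estimates, we obtain a transfer theorem by letting the learners choose how the weights move and charging a toll for moving. For effective horizon $H$, the last iterate of this scheme, tuned to $\varepsilon$, is with high probability within $\varepsilon H$ of the best orchestration after $\widetilde O(H^4/\varepsilon^2)$ sweeps, whatever the adaptive update order. More generally, it competes with every orchestration whose typical states were updated often enough throughout the run.

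## 1 INTRODUCTION

Many control problems come with a few sensible heuristics, each good in part of the state space. Jonckheere et al. [2023] combine such expert policies through state-dependent weights, each weight vector being produced by an adversarial learning strategy fed with advantage functions. They show that any adversarial regret bound transfers to a bound on values, and that this bound is free of the number of states.

Their theorems update every state at every round, or with a common fixed probability. This is impractical in the large problems that motivate orchestration. Accordingly, their larger experiment (Appendix E.3 therein) updates only the state being visited. This lazy scheme comes without a guarantee, and their proof does not extend to it. The performance difference lemma adds up advantages at different states over the same rounds, whereas lazy learners control them over different rounds.

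We determine which strategies still work when the update order is arbitrary, and how to proceed when advantages must be estimated.

**Contributions.** Progress is counted in sweeps, that is, stretches of rounds in which every state is updated at least once.

First, with oracle help, Theorem 1 gives a necessary and sufficient condition for a deterministic strategy to converge, for every discount factor, at a rate per sweep that is uniform over models and update orders. The condition combines a weak bound on interval regret with *monotonicity of weights*, a property that Jonckheere et al. [2023] introduced as a sufficient condition for last-iterate bounds. To prove necessity, we show that a stationary model can amplify any violation of monotonicity until it simulates an arbitrary bounded opponent. We also show that potential-based strategies can lose the square-root rate even when update frequencies differ by a bounded factor (Proposition 1).

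Second, Theorem 2 provides a lazy transfer theorem for estimated advantages. It applies to any strategy with a second-order bound on interval regret, such as fixed share. The scheme is tuned to the discount factor, the accuracy, the confidence level and the number of rounds. It uses no importance weights, no synchronization between states and no table of values. With high probability, no value ever drops by more than a small fixed amount, and the last iterate achieves the $1/\varepsilon^2$ rate up to logarithmic factors.

**Literature review.** The reduction to one learner per state goes back to Even-Dar et al. [2009]; see also Agarwal et al. [2021] and Jonckheere et al. [2025]. Several works relax synchronous updates:

- Kash et al. [2020] analyze local no-regret learners with uniformly sampled states, and study on-policy sampling empirically.
- Kash et al. [2024] use slowly changing bandit learners under ergodicity and mixing assumptions.
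- Lan et al. [2023] update one state per round, under assumptions on how it is sampled.
- Oliviers and Vinnicombe [2026] prove asymptotic convergence of Monte Carlo optimistic policy iteration with unequal state frequencies.

For value learning, bounds in terms of cover times are known [Even-Dar and Mansour, 2003, Li et al., 2022]. Asynchronous policy iteration with partial evaluation can cycle [Williams and Baird, 1993], which Bertsekas and Yu [2012] repair with an auxiliary table of values. We know of no earlier characterization like Theorem 1, and of no bound like Theorem 2 for local learners that see only noisy advantages.

The scheme of Section 5 borrows three ideas: the small mixture steps of Kakade and Langford [2002], online learners that choose increments rather than iterates [Cutkosky et al., 2023], and small regret to a default option [Even-Dar et al., 2008]. Proposition 1 propagates a delay along a chain, in the spirit of Li et al. [2023].

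**Notation.** Let $[K]=\{1,\dots,K\}$ with $K\geqslant2$, and let $e_1,\dots,e_K$ be the canonical basis of $\mathbb R^K$. We use the seminorm $\|g\|=\max_k g(k)-\min_k g(k)$. Two vectors are *equal modulo constants* if their difference has seminorm $0$. For a discount factor $\gamma\in(0,1)$, we set $H=1/(1-\gamma)$. The symbol $\widetilde O$ hides logarithmic factors, including in the number of rounds.

## 2 SETTING AND OBJECTIVES

Following Jonckheere et al. [2023], we treat the $K$ experts as the actions of a Markov decision process (MDP) with a finite state space $\mathcal S$. Calling expert $k$ in state $s$ yields a reward in $[0,1]$ with mean $r(s,k)$, and a next state drawn from $P(\cdot|s,k)$. Every finite MDP with $K$ actions and rewards in $[0,1]$ arises in this way.

Weights $q=(q(\cdot|s))_{s\in\mathcal S}$ define a stationary policy with discounted value $V_q\in[0,H]^{\mathcal S}$. We set
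$$Q_q(s,k)=r(s,k)+\gamma\sum_{s'}P(s'|s,k)V_q(s'),\qquad A_q(s,k)=Q_q(s,k)-V_q(s).$$
The value of the best orchestration is $V^\star=\max_qV_q$. We write $V_t,Q_t,A_t$ when $q=q_t$.

> **Box A: Lazy orchestration**
>
> Each state holds its own copy of a strategy $\varphi$, which provides its weights.
>
> For rounds $t=1,2,\dots$:
> 1. A state $s_t$ is selected, in any way that may depend on the past.
> 2. The copy at $s_t$ receives $A_t(s_t,\cdot)$, or an estimate of it, and outputs $q_{t+1}(\cdot|s_t)$.
> 3. The other copies receive nothing and keep their weights.

The sequence $(s_t)$ is the *schedule*. It may, for instance, be the trajectory of the controlled system. A *sweep* is a stretch of consecutive rounds in which every state occurs. A schedule *contains $N$ sweeps* if it has $N$ disjoint such stretches.

**Definition 1.** A strategy $\varphi$ is *lazily consistent* if for all $\gamma\in(0,1)$ and $\varepsilon>0$ there is an integer $N(\gamma,\varepsilon)$ with the following property. For every finite MDP with discount factor $\gamma$ and every finite schedule containing $N(\gamma,\varepsilon)$ sweeps, Box A run with exact advantages ends with weights $q$ such that $V_q\geqslant V^\star-\varepsilon$.

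**Comment 1.** No rate is prescribed. We only ask that the rate be free of the number of states, as in the synchronous case, and of the schedule, as for asynchronous value iteration.

## 3 ADVERSARIAL LEARNING

A strategy faces gain vectors $g_1,g_2,\dots\in\mathbb R^K$ and outputs probability vectors $w_1,w_2,\dots$. Let $a_n(k)=g_n(k)-\langle w_n,g_n\rangle$. By a *strategy* we mean any deterministic rule computing $w_n$ from $a_1,\dots,a_{n-1}$; no continuity is assumed. Gains thus matter only modulo constants. In Box A with exact advantages, the gains are the vectors $Q_t(s_t,\cdot)$. The *regret* on an interval $I$ of rounds is $\max_k\sum_{n\in I}a_n(k)$.

A sequence of gains is *$M$-bounded* if $\|g_n\|\leqslant M$ for all $n$. It is *$M$-tame* if, in addition, $\sum_n\|g_{n+1}-g_n\|\leqslant M$.

**Definition 2.** A strategy is *monotone* if for all $n$ and all $g_1,\dots,g_n$,
$$\langle w_{n+1}-w_n,\,g_n\rangle\geqslant0. \tag{1}$$
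It is *eventually monotone* if for every $M$ there is $n_M$ such that (1) holds on all $M$-bounded sequences with $n\geqslant n_M$.

Monotonicity is Property 1 of Jonckheere et al. [2023].

**Definition 3.** A strategy *recovers from tame pasts* if for all $M,\varepsilon>0$ there is $n$ such that, on every $M$-tame sequence, its regret on every interval of length $n$ is at most $\varepsilon n$. It *recovers from bounded pasts* if the same holds on every $M$-bounded sequence, for the intervals on which the gains are $M$-tame.

**Example 1.** The greedy projection algorithm $w_{n+1}=\mathrm{proj}(w_n+\eta g_n)$ of Zinkevich [2003], with a constant step $\eta$, is monotone and recovers from bounded pasts (Appendix A). With vanishing steps it does not recover from tame pasts: consider many null gains followed by a constant non-null one.

**Example 2.** Potential-based strategies [Cesa-Bianchi and Lugosi, 2003] take $w_n(k)$ proportional to $\Phi_n\big(\sum_{i<n}a_i(k)\big)$, where each $\Phi_n\geqslant0$ is non-decreasing. The weights are uniform if all these terms vanish. This covers polynomial potentials and exponential potentials with any learning rates.

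Section 5 uses learners with an additional option $0$.

**Definition 4.** Let $\lambda\in(0,1/8]$. A learner that outputs distributions $p_n$ on $\{0,\dots,K\}$ has a *second-order interval bound* $B\geqslant 0$ at scale $\lambda$ if, for all gains $y_1,\dots,y_T\in[-2,1]^{K+1}$, all intervals $I$ and all options $k$,
$$\sum_{n\in I}y_n(k)\leqslant\sum_{n\in I}\Big(\langle p_n,y_n\rangle+\lambda\sum_jp_n(j)\,y_n(j)^2\Big)+\frac B\lambda. \tag{2}$$

**Example 3.** Fixed share [Herbster and Warmuth, 1998; see also Cesa-Bianchi et al., 2012], with learning rate $\lambda$ and mixing rate $1/(T+1)$, satisfies (2) with $B=1+\ln\big((K+1)(T+1)\big)$. Appendix A recalls the proof.

## 4 LAZY ORCHESTRATION WITH ORACLE HELP

### 4.1 The characterization and its consequences

**Theorem 1.** *A strategy is lazily consistent if and only if at least one of the following holds:*

*(A) it is monotone and recovers from tame pasts;*

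*(B) it is eventually monotone and recovers from bounded pasts.*

There are two cases because the strategy shapes its own opponent. If it is monotone, values only increase, and each learner faces a tame sequence. Otherwise, as the proof shows, a consistent learner may face any bounded sequence.

**Corollary 1.** *For every strategy $\varphi$ and every $c>0$, there is a strategy $\varphi'$ that is not lazily consistent and whose weights satisfy $\sum_n\|w'_n-w_n\|_1\leqslant c$ on every sequence of gains.*

On $M$-bounded sequences, the external, interval, swap and dynamic regrets of $\varphi$ and $\varphi'$ differ by at most $cM$. So no bound on these quantities that tolerates an additive constant implies lazy consistency.

Potential-based strategies can be slow already on small models with balanced schedules.

**Proposition 1.** *Let $\gamma\in(0,1)$ and let $R,D\geqslant1$ be integers. There are an MDP with $D+2$ states and a schedule of $N=(R+1)^D$ sweeps, each updating each state at most $R$ times, after which every potential-based strategy run with exact advantages has*
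$$\max_s\,(V^\star-V_q)(s)\geqslant\tfrac12\,N^{-\ln(4/\gamma)/\ln(R+1)}.$$

Both statements are proved in Appendix A.

### 4.2 Proof of Theorem 1

**Sufficiency.** By the policy improvement theorem, an update satisfying (1) decreases no value. All gains are $H$-bounded. Hence $V_t$ is non-decreasing, from the start in case (A) and after $n_H$ sweeps in case (B). From then on, the vectors $Q_t(s,\cdot)$ increase within $[0,H]^K$, so they form a $KH$-tame sequence.

Take $n$ from Definition 3 for $(KH,\varepsilon)$, and consider later rounds $u,\dots,t-1$ that contain $n$ sweeps. Fix $s$ and an optimal expert $k^\star$ at $s$. Among the first $n$ updates of $s$ in these rounds, one, at round $\tau$, has $A_\tau(s,k^\star)\leqslant\varepsilon$. Therefore
$$V_t(s)\geqslant V_\tau(s)\geqslant Q_u(s,k^\star)-\varepsilon\geqslant V^\star(s)-\gamma\|V^\star-V_u\|_\infty-\varepsilon .$$
After $J$ such blocks, the error is at most $\gamma^JH+\varepsilon H$. This proves lazy consistency.

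**Preparation for necessity.** From now on, $\varphi$ is lazily consistent.

A *device* is a finite MDP with discount factor $\gamma$, run as in Box A, together with a distribution $\nu$ on its states. Its *output* is $\langle\nu,V_t\rangle$ and its *optimal output* is $\langle\nu,V^\star\rangle$. We use three constructions.

- A *constant* $c\in[0,H]$ is an absorbing state with reward $c/H$.
- A *mixture* of devices is their disjoint union, with a convex combination of their distributions.
- A *root* is a new state with zero reward, from which expert $k$ leads to the distribution of a device. Its gain for expert $k$ is $\gamma$ times the output of that device. No transition enters the root, so its updates affect nothing else. With $\nu$ concentrated on the root, we get a new device.

A *run with $N$ phases* is a schedule cut into $N$ sweeps, called phases, in which some instants are marked as *readings*. Runs with the same number of readings in each phase can be executed side by side. Constants are updated once per phase.

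A device *rises* (or *falls*) *by $\Delta>0$ after $N$ sweeps* if some schedule containing $N$ sweeps, the *preparation*, has a finite continuation, the *move*, that increases (or decreases) the output by $\Delta$. By consistency, a device whose output is suboptimal after $N$ sweeps rises after $N$ sweeps, by almost the whole deficit.

In particular, some device rises by at least $\gamma H/3$ after $0$ sweeps. Indeed, pick $k$ with $w_1(k)\leqslant1/2$, and take a root where $k$ leads to the constant $H$ and the other experts lead to the constant $0$.

Finally, suppose that a device rises or falls by $\Delta$ after $j-1$ sweeps. A *pool for phase $j$* is a mixture of copies of it, run as follows.

- In each earlier phase, before the readings, all copies perform one sweep of the preparation.
- In phase $j$, they first finish the preparation. Each copy then makes its move at an instant of our choice, possibly after the last reading. Then all perform the same sweep.
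- In each later phase, before the readings, all perform the same sweep.

At reading $i$ of phase $j$, the output is
$$z_j\pm\Delta\,\omega_i, \tag{3}$$
where $\omega_i$ is the total weight of the copies that have moved. At the readings of any other phase $j'$, it is a constant $z_{j'}$. The $z$'s and the optimal output depend neither on the mixture weights nor on the chosen instants. Any non-decreasing sequence $(\omega_i)$ in $[0,1]$ can be obtained.

**Step 1: playing a prescribed sequence exactly.** Since $\varphi$ may be discontinuous, we need a way to cancel small errors.

**Lemma 1.** *For every $N\geqslant1$, some device rises after $N-1$ sweeps, and there is $\zeta_N\in(0,H]$ with the following property. Let phase $j\in[N]$ have $m_j$ readings, and let $\|f_{j,i}\|\leqslant\zeta_N/(m_j+1)$. Then there are $K$ devices with equal optimal outputs, and runs of them, whose vector of outputs at reading $i$ of phase $j$ equals $f_{j,i}$ modulo constants.*

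*Proof.* We argue by induction on $N$. Suppose that for each $j\leqslant N$ some device rises by $\Delta_j$ after $j-1$ sweeps, which holds for $N=1$. Set $\zeta_N=\min_j\Delta_j/N$, and shift each $f_{j,i}$ so that its smallest coordinate is $0$. Let device $k$ be the uniform mixture of $N$ pools, where the pool for phase $j$ has
$$\omega_i=\frac i{m_j+1}+\frac{Nf_{j,i}(k)}{\Delta_j}.$$
This sequence is non-decreasing and lies in $[0,1]$. By (3), the output is $f_{j,i}(k)$ plus a term that does not depend on $k$.

It remains to find a device that rises after $N$ sweeps. Let $w$ be the weights of $\varphi$ after $N$ null gains. Pick $k$ with $w(k)<1$ and set $c=\zeta_N/2$. Apply the construction above with one reading per phase and $f_{j,1}=-c\,e_k$.

Add a root where expert $k'$ leads, with equal probabilities, to device $k'$ and to the constant $c\,e_k(k')$. Update the root at each reading. It receives null gains modulo constants, so its weights after $N$ sweeps are $w$. But $k$ is its only optimal expert. Its output is thus suboptimal, and it rises. ∎

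Call a finite sequence $(f_i)$ in $\mathbb R^K$ *$N$-available* if the following holds for every $\varepsilon>0$ and every division of its terms, in order, among $N$ phases. There are $K$ devices with equal optimal outputs, and runs of them, whose vector $x_i$ of outputs at the $i$-th reading satisfies $\|x_i-f_i\|\leqslant\varepsilon$.

**Lemma 2.** *For all $N,L\geqslant1$ there is $\zeta>0$ with the following property. Let $n=m+L$ with $m\geqslant0$, and let $g_1,\dots,g_n$ satisfy:*

- *$\|g_n\|\leqslant\gamma H/3$;*
- *the sequence $\big(3(g_i-g_n)/\gamma\big)_{i\leqslant m}$ is $N$-available;*
- *$\|g_i-g_n\|\leqslant\zeta$ for $i>m$.*

*Then some root, under some schedule, receives exactly $g_1,\dots,g_n$ modulo constants. Its last update is preceded by $L-1$ sweeps, and by $N+L-1$ sweeps if $m\geqslant N$.*

*Proof.* Set $\zeta=\gamma\zeta_{N+L}/12$ and $\varepsilon=\zeta_{N+L}/(4m+4)$. Divide the first $m$ terms among $N$ phases, leaving none empty if $m\geqslant N$, and take the $K$ devices given by availability.

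By consistency, we can lengthen phase $N$ so that their outputs stay within $\varepsilon$ below their common optimal output from then on. Append $L$ phases with one reading each. Then $\|x_i\|\leqslant\varepsilon$ for $i>m$.

Let $f_i=3(g_i-g_n)/\gamma-x_i$. We have $\|f_i\|\leqslant\varepsilon$ for $i\leqslant m$, and $\|f_i\|\leqslant3\zeta/\gamma+\varepsilon\leqslant\zeta_{N+L}/2$ for $i>m$. So Lemma 1 provides $K$ further devices with outputs $f_i$ modulo constants.

Let expert $k$ of a root lead, with equal probabilities, to the $k$-th device of each of the two families and to the constant $3\big(g_n(k)-\min g_n\big)/\gamma$. Update the root at each reading. Its gains are $g_i$ modulo constants, and every phase with a reading is a sweep of the whole MDP. ∎

**Step 2: recovery.** Say that $\gamma$ is *large for $M$* if $\gamma\geqslant0.95$ and $H\geqslant13M$.

**Lemma 3.** *Let $\gamma$ be large for $M$. Let $\mathcal G$ be a class of $M$-bounded sequences, closed under prefixes, such that $\big(3(g_i-g_n)/\gamma\big)_{i\leqslant n}$ is $1$-available for all $(g_1,\dots,g_n)\in\mathcal G$. For every $\varepsilon>0$ there are $L$ and $\zeta>0$ such that, on all sequences of $\mathcal G$:*

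*(i) $\max_ka_n(k)\leqslant\varepsilon$ whenever $n\geqslant L$ and $\|g_i-g_n\|\leqslant\zeta$ for $n-L<i\leqslant n$;*

*(ii) the regret on any interval $I$ with $M$-tame gains is at most $\varepsilon|I|+ML(1+M/\zeta)$.*

*Proof.* Take $L=N(\gamma,\varepsilon)+1$, and $\zeta$ from Lemma 2 with $N=1$. In the situation of (i), $a_n$ is the advantage vector of a root after $N(\gamma,\varepsilon)$ sweeps. Since $A_q(s,k)\leqslant V^\star(s)-V_q(s)$, claim (i) follows.

Each increment $\|g_{i+1}-g_i\|$ belongs to fewer than $L$ windows of $L$ rounds. So the condition of (i) fails for at most $L+LM/\zeta$ rounds of $I$. Each of these adds at most $M$ to the regret, which gives (ii). ∎

Lemma 3 applies to the class of $M$-tame sequences. Indeed, shift the vectors $3(g_i-g_n)/\gamma$ by constants so that the last one is $0$ and every increment has smallest coordinate $0$. Each coordinate is then non-decreasing and lies in $[-3M/\gamma,0]$. Since $3M/\gamma\leqslant\gamma H/3$, pools of the device that rises after $0$ sweeps produce these outputs up to a common shift.

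Hence $\varphi$ recovers from tame pasts. Moreover, any finite sequence followed by repetitions of one vector is $M$-tame for a fixed $M$. So (i) yields a property of $\varphi$ that no longer refers to $\gamma$:

> **Handover.** After any finite past, if one gain vector is repeated, the weight of its suboptimal coordinates tends to $0$.

**Step 3: amplification.** This is the key step. One fall, however small, gives control over sequences of any length with an amplitude of order $H$.

**Lemma 4.** *If $\gamma\geqslant0.95$ and some device falls after $N-1$ sweeps, then every $(H/2)$-bounded sequence is $N$-available.*

*Proof.* Let $\mathcal C(m,b)$ be the following statement. For every $\varepsilon>0$ there are one device and numbers $z_1,\dots,z_N$ such that, for every array of *targets* $u\in[0,b]^{N\times m}$, some run has output within $\varepsilon$ of $z_j+u_{j,i}$ at reading $i$ of phase $j$.

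This statement weakens as $m$ or $b$ decreases. It suffices to prove $\mathcal C(m,H/2)$ for all $m\geqslant6$, and then to use $K$ copies of the device.

*Start: $\mathcal C(m,b)$ holds for some $b>0$.* Take a device that falls by $\Delta^-$ and one that rises by $\Delta^+$, both after $N-1$ sweeps; the latter exists by Lemma 1. For each phase, form one pool of each kind with many equally weighted copies, and mix the $2N$ pools uniformly. By (3), the output at reading $i$ of phase $j$ has the form
$$z_j+\frac{\Delta^+\omega^+_{j,i}-\Delta^-\omega^-_{j,i}}{2N}.$$
Now $u_{j,i}=(u_{j,i}+ib)-ib$ is a difference of two non-decreasing sequences in $[0,(m+1)b]$. So $b=\min\{\Delta^+,\Delta^-\}/\big(2N(m+1)\big)$ works, up to a rounding error that vanishes as the number of copies grows.

In the next two constructions, a root sits above two copies of a device given by $\mathcal C$ with $\varepsilon<b/4$. Expert $1$ leads to the first copy and all other experts lead to the second. To *select* a copy, we spend one reading of each copy, with target $b$ for the chosen one and $0$ for the other. We then update only the root, at least once, until the experts leading to the other copy have total weight at most $\varepsilon$. Handover makes this possible whenever the chosen side has the strictly larger gain. The root is updated at no other time.

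*Relay: $\mathcal C(m,b)$ implies $\mathcal C(2m-4,\gamma b)$.* In each phase, select the first copy and run it through $m-2$ readings. Then select the second copy and run it through $m-2$ readings. Each copy uses $m$ readings in all. At the $2m-4$ readings not spent on selection, the output of the root is $\gamma(z_j+u)$ up to $\varepsilon(1+H)$, with freely chosen $u\in[0,b]$.

*Switch: if $b\leqslant H/2$, then $\mathcal C(2m,b)$ implies $\mathcal C(m,6\gamma b/5)$.* Now each expert reaches its copy with probability $4/5$ only. Otherwise expert $1$ reaches the constant $2b$ and the others reach the constant $0$. For targets $u^1,u^2$, the two gains are, up to $4\gamma\varepsilon/5$,
$$\tfrac{4\gamma}5\big(z_j+u^1+b/2\big)\qquad\text{and}\qquad\tfrac{4\gamma}5\big(z_j+u^2\big).$$
Either copy can still be selected, since $b/2>2\varepsilon$. Given $u\in[0,3b/2]$, select the first copy and give it the target $u-b/2$ if $u\geqslant b/2$. Otherwise select the second copy and give it the target $u$. This takes two readings of each copy and produces the output $\frac{4\gamma}5(z_j+u)$, up to $\varepsilon(1+H)$.

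*Iteration.* For $m\geqslant6$ we have $4m-12\geqslant2m$. So, for $b\leqslant H/2$, two relays and one switch turn $\mathcal C(m,b)$ into $\mathcal C(m,6\gamma^3b/5)$. Since $6\gamma^3/5>1.02$, finitely many repetitions give $\mathcal C(m,H/2)$. ∎

**Step 4: conclusion.** If $\varphi$ is monotone, Step 2 gives (A). Otherwise (1) fails on some sequence, which is $M_0$-tame for some $M_0$. It suffices to check the conditions of (B) for each $M\geqslant M_0$. Fix such an $M$ and a discount factor that is large for it.

Lemma 2 with $N=L=1$ plays the violating sequence at a root. The last update changes the output by $\langle w_{n+1}-w_n,g_n\rangle<0$. So some device falls after $0$ sweeps. For any $M$-bounded sequence we have
$$\|3(g_i-g_n)/\gamma\|\leqslant6M/\gamma\leqslant H/2. \tag{4}$$
Lemmas 4 and 3 then show that $\varphi$ recovers from bounded pasts.

Suppose finally that (1) fails on $M$-bounded sequences for arbitrarily large $n$. Assume that some device falls after $N-1$ sweeps, and take a violation with $n>N$. By (4), Lemma 4 and Lemma 2 with $L=1$, some device falls after $N$ sweeps. By induction, the conclusion of Lemma 4 holds for every $N$.

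Placing a vector of seminorm $H/2$ in phase $N$, we get two devices with equal optimal outputs whose outputs differ by at least $H/3$ after $N-1$ sweeps. For large $N$ this contradicts consistency. So $\varphi$ is eventually monotone, and (B) holds. ∎

**Comment 2.** The MDPs built above are very large and their schedules are very unbalanced. Theorem 1 does not exclude bounds that depend on $|\mathcal S|$, or that hold only for schedules generated by a trajectory.

## 5 LAZY ORCHESTRATION BASED ON ESTIMATED VALUES

With noisy feedback, some updates will decrease the true values. Lemma 4 shows how small decreases can build up when a learner shifts its weight in response to arbitrarily small advantages. We therefore charge for every shift.

Fix a number $T$ of rounds and $\varepsilon,\delta\in(0,1)$. Let $\theta$ be the largest power of $2$ with $\theta\leqslant\varepsilon/(50H)$. Let $\mathcal F_{t-1}$ contain everything that precedes the estimation of round $t$, including $s_t$. We assume that the estimate $\widetilde A_t\in\mathbb R^K$ satisfies, for all $k$,
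$$|\widetilde A_t(k)|\leqslant H\qquad\text{and}\qquad\big|\mathbb E[\widetilde A_t(k)\,|\,\mathcal F_{t-1}]-A_t(s_t,k)\big|\leqslant\theta H. \tag{5}$$
Truncated rollouts achieve this, as in Jonckheere et al. [2023]. For each $k$, simulate $\lceil H\ln(1/\theta)\rceil$ steps from $s_t$, calling expert $k$ first and following $q_t$ afterwards. Then subtract from each discounted return the $q_t(\cdot|s_t)$-average of the $K$ returns.

### 5.1 Definition and analysis of the strategy

Let $\Lambda=\{1/8,1/16,\dots,\theta\}$. Take any learners satisfying (2) at the scales $\lambda\in\Lambda$ with a common $B$, and set
$$\ell_0=\ln\frac{2T(K+1)|\Lambda|}\delta,\qquad\ell=B+2\ell_0,\qquad\rho=\frac{(1-\gamma)\theta}{\ell\,|\Lambda|}.$$

> **Box B: Lazy orchestration with tolls**
>
> The initial weights are arbitrary. Each state holds one learner on $\{0,\dots,K\}$ per scale $\lambda\in\Lambda$. Option $0$ means "stay", and option $k\geqslant1$ means "move towards expert $k$".
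>
> At round $t$, let $p_t^\lambda$ be the current distributions of the learners of $s=s_t$.
> 1. Set $q_{t+1}(\cdot|s)=q_t(\cdot|s)+\sum_{\lambda\in\Lambda}\rho\lambda\sum_{k\in[K]}p^\lambda_t(k)\big(e_k-q_t(\cdot|s)\big)$.
> 2. Feed the learner of $s$ at scale $\lambda$ with the gains $y(0)=0$ and $y(k)=\widetilde A_t(k)/H-8\lambda$.

Step 1 yields a probability vector because $\sum_\lambda\rho\lambda\leqslant1$. The term $8\lambda$ is the toll.

Let $d^{s_0,q}(s)=(1-\gamma)\sum_{h\geqslant0}\gamma^h\,\mathbb P^{s_0,q}(\text{the state at step }h\text{ is }s)$ be the discounted visitation distribution of $q$ from $s_0$. Set
$$J=\lceil2H\ln(2/\varepsilon)\rceil\qquad\text{and}\qquad n_0=24/\rho\leqslant2400\,H^2\ell\,|\Lambda|/\varepsilon .$$

**Theorem 2.** *Assume (5). For every finite MDP and every adaptive schedule, with probability at least $1-\delta$, Box B satisfies the following for all $t\leqslant T+1$.*

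*(i) For all $u\leqslant t$, we have $V_t\geqslant V_u-\varepsilon/50$.*

*(ii) Cut the rounds $1,\dots,t-1$ into $J$ consecutive blocks in any way, and let $n(s)$ be the smallest number of updates of $s$ in a block. Then, for all weights $q$ and all $s_0$,*
$$\frac{V_q(s_0)-V_t(s_0)}H\leqslant\varepsilon+H\sum_{s\in\mathcal S}d^{s_0,q}(s)\,\min\Big\{1,\frac{n_0}{n(s)}\Big\}.$$

*In particular, $V_t\geqslant V^\star-2\varepsilon H$ once $J\lceil Hn_0/\varepsilon\rceil$ sweeps are complete. With fixed share, this number is $\widetilde O(H^4/\varepsilon^2)$.*

A rarely updated state thus costs only in proportion to its importance for the comparator $q$. The blocks and the comparator may be chosen after the fact.

*Proof.* Write $v_t=V_t/H$, $\bar Q_t=Q_t/H$, $a_t=A_t(s_t,\cdot)/H$ and $G_t=\widetilde A_t/H$. Below, $p_t^\lambda$ is restricted to the options $1,\dots,K$, and $m^\lambda_t$ is its total mass. For a state $s$ and $u\leqslant t$, let $I=\{\tau\in[u,t):s_\tau=s\}$ and
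$$Y^\lambda_I=\frac\ell\lambda+\sum_{\tau\in I}\big(\langle p^\lambda_\tau,a_\tau\rangle-\lambda m^\lambda_\tau\big).$$

**Step 1: adversarial bounds for the true advantages.** Let $c_\tau$ be either $p^\lambda_\tau$ or a fixed $e_k$, and let $|c_\tau|\leqslant1$ be its mass. The variable $X_\tau=\langle c_\tau,G_\tau\rangle$ lies in $[-|c_\tau|,|c_\tau|]$. By Hoeffding's lemma,
$$\mathbb E\Big[\exp\Big(\pm\lambda\big(X_\tau-\mathbb E[X_\tau|\mathcal F_{\tau-1}]\big)\Big)\,\Big|\,\mathcal F_{\tau-1}\Big]\leqslant\exp\big(\lambda^2|c_\tau|/2\big).$$
For each starting round $u'$, apply Ville's maximal inequality along the rounds $\tau\geqslant u'$ with $s_\tau=s_{u'}$, which are predictable. Take a union bound over $u'$, $\lambda$, the $K+1$ choices of $c$ and the sign, and add the bias $\theta\leqslant\lambda$. With probability at least $1-\delta$, for all sets $I$, all $\lambda$ and all $c$,
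$$\Big|\sum_{\tau\in I}\langle c_\tau,G_\tau-a_\tau\rangle\Big|\leqslant2\lambda\sum_{\tau\in I}|c_\tau|+\frac{\ell_0}\lambda. \tag{6}$$
The rest of the proof is deterministic on this event.

The set $I$ is an interval for the learners of $s$. Since $y(0)=0$ and $y(k)^2\leqslant4$, the right-hand side of (2) is at most
$$\sum_{\tau\in I}\big(\langle p^\lambda_\tau,G_\tau\rangle-4\lambda m^\lambda_\tau\big)+\frac B\lambda\ \leqslant\ Y^\lambda_I-\frac{\ell_0}\lambda,$$
where we used (6). Apply (2) to option $0$, and then to an option $k\geqslant1$ together with (6). This gives
$$Y^\lambda_I\geqslant0\qquad\text{and}\qquad Y^\lambda_I\geqslant\sum_{\tau\in I}a_\tau(k)-10\lambda|I|. \tag{7}$$

**Step 2: decreases are not amplified.** We prove by induction on $t$ that, for all $u\leqslant t$ and all $s$,
$$v_t(s)-v_u(s)\geqslant-\theta+\rho\sum_\lambda\lambda Y^\lambda_I. \tag{8}$$
By (7) and the induction hypothesis, no $v(s)$ drops by more than $\theta$ between two rounds earlier than $t$. Let $\theta'$ be the maximum of $\theta$ and of all differences $v_u(s)-v_t(s)$ with $u\leqslant t$ and $s\in\mathcal S$.

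Fix $s$ and $u$. We follow one unit of weight through an auxiliary random sequence of experts. Draw $\kappa_u$ from $q_u(\cdot|s)$. At each $\tau\in I$, *redraw* $\kappa_{\tau+1}=k$ with probability $\sum_\lambda\rho\lambda p^\lambda_\tau(k)$. In all other cases, let $\kappa_{\tau+1}=\kappa_\tau$. Then $\kappa_\tau$ has distribution $q_\tau(\cdot|s)$. Omitting $s$ from the notation,
$$\bar Q_t(\kappa_t)-\bar Q_u(\kappa_u)=\sum_{\tau=u}^{t-1}\big(\bar Q_\tau(\kappa_{\tau+1})-\bar Q_\tau(\kappa_\tau)\big)+\sum_{\tau=u}^{t-1}\big(\bar Q_{\tau+1}-\bar Q_\tau\big)(\kappa_{\tau+1}).$$
The left-hand side has expectation $v_t(s)-v_u(s)$. The first sum has expectation $\sum_{\tau\in I}\sum_\lambda\rho\lambda\langle p^\lambda_\tau,a_\tau\rangle$.

If the redraws occur at $\tau_1<\dots<\tau_R$, the second sum telescopes on each of the stretches $[u,\tau_1],\dots,[\tau_R,t]$. Each stretch contributes $\gamma$ times an average change of $v$ between its endpoints. The first $R$ stretches end before $t$, so each contributes at least $-\theta$. The last contributes at least $-\gamma\theta'$.

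The expectation of $R$ is $\sum_{\tau\in I}\sum_\lambda\rho\lambda m^\lambda_\tau$, and $\theta\leqslant\lambda$. Hence
$$v_t(s)-v_u(s)\geqslant\sum_\lambda\rho\lambda\Big(Y^\lambda_I-\frac\ell\lambda\Big)-\gamma\theta'=\rho\sum_\lambda\lambda Y^\lambda_I-(1-\gamma)\theta-\gamma\theta'.$$
In words, the tolls pay for all stretches but the last. Since $Y^\lambda_I\geqslant0$, maximizing over $s$ and $u$ gives $\theta'\leqslant(1-\gamma)\theta+\gamma\theta'$, so $\theta'=\theta$. This proves (8), and (i) follows from $H\theta\leqslant\varepsilon/50$.

**Step 3: progress in one block.** Let the block consist of the rounds $u,\dots,t-1$. Fix $s$ and set
$$x=\langle q(\cdot|s),\bar Q_u(s,\cdot)\rangle-v_t(s)\leqslant1,\qquad\Delta=v_t(s)-v_u(s)\geqslant-\theta.$$
By Step 2, $\langle q(\cdot|s),a_\tau\rangle\geqslant x-2\theta$ for all $\tau\in I$. So (7) and (8) give, for every $\lambda\in\Lambda$,
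$$\Delta+\theta\geqslant\rho\lambda|I|\,(x-12\lambda).$$
If $x\geqslant24\theta$ and $I\neq\emptyset$, choose $\lambda\in\Lambda$ with $x/48<\lambda\leqslant x/24$. Then $\Delta+\theta\geqslant\rho|I|x^2/96$, and therefore
$$x\leqslant\frac{\rho|I|x^2}{96}+\frac{24}{\rho|I|}\leqslant\Delta+\theta+\frac{n_0}{|I|}.$$
Together with $x\leqslant1$ and $\Delta\geqslant-\theta$, this shows that in all cases
$$x\leqslant\Delta+25\theta+\xi(s),\qquad\text{where }\xi(s)=\min\{1,n_0/n(s)\}.$$
Let $P_q$ be the transition matrix of $q$, and let $E_t=V_q/H-v_t$. By Bellman's equation for $q$, we have $x=E_t(s)-\gamma P_qE_u(s)$. Also $\Delta=E_u(s)-E_t(s)$. Thus
$$E_t\leqslant\tfrac12(\mathrm{Id}+\gamma P_q)E_u+\tfrac12(25\theta+\xi).$$

**Step 4: iteration.** The matrix $\frac12(\mathrm{Id}+\gamma P_q)$ is non-negative with row sums $(1+\gamma)/2$, and its powers sum to $2(\mathrm{Id}-\gamma P_q)^{-1}$. Since $E_1\leqslant1$, after the $J$ blocks we get
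$$E_t(s_0)\leqslant\Big(\frac{1+\gamma}2\Big)^J+25H\theta+H\sum_sd^{s_0,q}(s)\,\xi(s).$$
Each of the first two terms is at most $\varepsilon/2$. This proves (ii). ∎

When the schedule is the trajectory of the system, it is enough that it covers one good policy.

**Corollary 2.** *Assume (5). Fix $q$ and $s_0$, and let $\mathcal S_0$ be the support of $d^{s_0,q}$. Suppose that in every window of $t_0$ rounds, conditionally on the past, each state $s$ is selected with probability at least $d^{s_0,q}(s)/C$. Then Box B with fixed share satisfies $V_{T+1}(s_0)\geqslant V_q(s_0)-2\varepsilon H$ with probability at least $1-2\delta$, as soon as $T$ exceeds a quantity of order $\widetilde O\big(C\,t_0\,|\mathcal S_0|\,H^4/\varepsilon^2\big)$.*

The proof is in Appendix A. The scheme needs no knowledge of $C$, $t_0$ or $\mathcal S_0$.

### 5.2 Comparison to Jonckheere et al. [2023]

When all states are updated at every round, Theorem 3 of Jonckheere et al. [2023] reaches accuracy $\varepsilon H$ in $\widetilde O(H^2/\varepsilon^2)$ rounds, for the average of the values over time. Our Theorem 2 allows any adaptive schedule, controls the last iterate, and ensures that the policy never becomes noticeably worse than the initial one, which may be a trusted expert.

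The price is a factor $H^2$ and further logarithms, and we do not know whether it can be avoided. The exponent of $\varepsilon$ cannot be improved, as it is already needed to distinguish two Bernoulli rewards at a single state. Neither result addresses exploration: a schedule that never visits the relevant states teaches nothing about them.

## A OMITTED PROOFS

**Example 1.** For every probability vector $w$, the projection inequality gives
$$\eta\langle w-w_{n+1},g_n\rangle\leqslant\tfrac12\|w-w_n\|_2^2-\tfrac12\|w-w_{n+1}\|_2^2 .$$
Taking $w=w_n$ proves (1). Taking $w=e_k$ gives $\sum_{n\in I}\langle e_k-w_{n+1},g_n\rangle\leqslant1/\eta$. If the gains are $M$-tame on $I=[i,j]$, summation by parts gives
$$\sum_{n\in I}\langle w_{n+1}-w_n,g_n\rangle=\langle w_{j+1}-w_i,g_j\rangle-\sum_{n=i}^{j-1}\langle w_{n+1}-w_i,\,g_{n+1}-g_n\rangle\leqslant2M.$$
The regret on $I$ is thus at most $1/\eta+2M$. ∎

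**Example 3.** Let $\alpha=1/(T+1)$. Fixed share starts from the uniform distribution and sets
$$p_{n+1}(k)=(1-\alpha)\frac{p_n(k)e^{\lambda y_n(k)}}{Z_n}+\frac\alpha{K+1},\qquad Z_n=\sum_jp_n(j)e^{\lambda y_n(j)}.$$
Hence $\lambda y_n(k)\leqslant\ln Z_n+\ln\big(p_{n+1}(k)/p_n(k)\big)+1/T$. Since $e^x\leqslant1+x+x^2$ for $x\leqslant1$, we have $\ln Z_n\leqslant\lambda\langle p_n,y_n\rangle+\lambda^2\sum_jp_n(j)y_n(j)^2$. Summing over $I$ and using $\alpha/(K+1)\leqslant p_n(k)\leqslant1$ gives (2). ∎

**Corollary 1.** If $\varphi$ is not lazily consistent, take $\varphi'=\varphi$. Otherwise, handover shows that $w_n(1)\to1$ on the constant sequence $e_1,e_1,\dots$. We may assume $c\leqslant1$. For $i\geqslant1$, set $c_i=c\,2^{-i-1}$ and choose rounds $n_i$ with $n_{i+1}\geqslant n_i+2$ and $w_{n_i}(1)>1-c_i$ on that sequence.

Let $\varphi'$ simulate $\varphi$ on the same gains and copy its weights, except that $w'_{n_i+1}=(1-c_i)w_{n_i+1}+c_ie_2$. The total $\ell_1$ distance is at most $c$. On the constant sequence, $w'_{n_i+1}(1)\leqslant1-c_i<w'_{n_i}(1)$ for all $i$. So $\varphi'$ is not eventually monotone, and Theorem 1 applies. ∎

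**Proposition 1.** The states are $0,\dots,D$ and an absorbing state $\top$ with reward $1$. Let $\Delta_i=(\gamma/4)^i$. At state $i$, expert $1$ earns $1$ and moves to $i-1$, or to $\top$ if $i=0$. The other experts earn $1-\Delta_i$ and move to $\top$. Thus $V^\star=H$.

Call state $i$ *late* if $q(1|i)\leqslant1/2$, which implies $H-V_q(i)\geqslant\Delta_i/2$. For $i\geqslant1$, the difference
$$Q_q(i,1)-Q_q(i,2)=\Delta_i-\gamma\big(H-V_q(i-1)\big)$$
is always at most $\Delta_i$, and is at most $-\Delta_i$ when $i-1$ is late. Under a potential-based strategy, state $i$ is late as long as the sum of the differences it has received is non-positive.

Let $N_i=(R+1)^i$. Each sweep treats the states in the order $D,\dots,0,\top$. State $i\geqslant1$ is updated $R$ times in each of the first $N_{i-1}$ sweeps. In all other cases, a state is updated once per sweep.

State $0$ is late at the start of the first sweep. Suppose that $i-1$ is late at the start of each of the first $N_{i-1}$ sweeps. The sum at state $i$ then decreases to at most $-RN_{i-1}\Delta_i$, and it stays non-positive for $RN_{i-1}$ further sweeps. So $i$ is late until the end of sweep $N_i$. By induction, the error at state $D$ after $N_D$ sweeps is at least $\Delta_D/2$, which is the stated bound. ∎

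**Corollary 2.** Write $d=d^{s_0,q}$, $W=\lfloor T/(Jt_0)\rfloor$ and $\ell_1=8\ln(J|\mathcal S_0|/\delta)$. Use $J$ blocks, each containing $W$ disjoint windows.

By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, every state $s\in\mathcal S_0$ with $Wd(s)/C\geqslant\ell_1$ has $n(s)\geqslant Wd(s)/(2C)$. On this event, every $s\in\mathcal S_0$ satisfies
$$d(s)\min\{1,n_0/n(s)\}\leqslant\frac CW\max\{2n_0,\ell_1\}.$$
Theorem 2(ii) gives the claim once $W\geqslant HC|\mathcal S_0|\max\{2n_0,\ell_1\}/\varepsilon$. ∎
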